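\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{An Elementary Proof of the Exact Recovery Bound for\\ Orthogonal Matching Pursuit with Prior Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal matching pursuit (OMP) is a greedy method for finding a $K$-sparse signal $\x$ from $\y=\A\x$. For Gaussian $\A$, Wen and Yu gave a lower bound on its probability of success in $K$ iterations, in terms of the $\ell_1/\ell_2$ ratios of the subvectors of $\x$. The existing proof rests on the sharp tail bound for the smallest singular value of a Gaussian matrix and on a product inequality for Gaussian correlations in arbitrary directions. We give a short proof that needs neither. The norms of all the relevant residuals are controlled by applying Markov's inequality once to a sum over subsets of the support, and the incorrect columns are handled by a one-dimensional induction. The proof covers the full range of parameters and improves the factor $1-e^{-\epsilon^2m/2}$ in the bound to $1-e^{-\epsilon^2m-2\epsilon\sqrt{Km}}$.
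\end{abstract}

\section{Introduction}

A basic task in compressed sensing is to determine a signal $\x\in\mathbb{R}^n$ with at most $K$ nonzero entries, $1\le K\le n$, from
\begin{equation}\label{e:model}
\y=\A\x ,
\end{equation}
where the entries of $\A\in\mathbb{R}^{m\times n}$ are independent $\mathcal{N}(0,1/m)$ variables. OMP \cite{Pati} builds an estimate of the support one index at a time. Below, $\A_i$ is the $i$-th column of $\A$, and a set in a subscript selects columns or entries.

\begin{quote}
\textbf{Algorithm 1 (OMP).} Set $S_0=\emptyset$ and $\rr^0=\y$. For $k=1,\dots,K$:
\begin{enumerate}
\item Form $S_k$ by adding to $S_{k-1}$ the smallest index in $\argmax_i|\langle\rr^{k-1},\A_i\rangle|$.
\item Let $\rr^k$ be the component of $\y$ orthogonal to the columns of $\A_{S_k}$.
\end{enumerate}
Return the least squares solution of \eqref{e:model} supported on the last set. One may stop early if $\rr^k=\0$.
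\end{quote}

How likely is the output to equal $\x$? Tropp and Gilbert \cite{TG} gave a lower bound that uses sparsity alone, and Fletcher and Rangan \cite{FR} sharpened its asymptotic form. Wen and Yu \cite{WY} brought in prior information on the magnitudes of the entries. They assume that
\begin{equation}\label{e:phi}
\|\x_S\|_1^2\le\phi(|S|)\,\|\x_S\|_2^2\qquad\text{for all nonempty }S\subseteq\supp(\x),
\end{equation}
where $\phi$ is nondecreasing and $0<\phi(t)\le t$, and they obtain a bound that improves as $\phi$ decreases.

The only proof of their theorem that we know is that of Wen, Zhang and Yu \cite{WZY}, which follows the plan of \cite{TG}. It has three ingredients \cite[Lemmas 4--6]{WZY}. The first is a condition for a correct iteration in terms of the smallest singular value $\sigma_{\min}$ of $\A_{\supp(\x)}$. The second is a product bound for Gaussian correlations in arbitrary directions, a form of \v{S}id\'ak's inequality \cite{Sidak}. The third, which is quoted, is the Davidson--Szarek estimate \cite{DS}
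\[
\PP\bigl(\sigma_{\min}\ge1-\sqrt{K/m}-\epsilon\bigr)\ge1-e^{-\epsilon^2m/2}.
\]
This is the deepest of the three: its standard proof combines Gordon's min--max comparison theorem with Gaussian concentration of measure. Recent analyses of this type, such as \cite{LNW}, also go through the smallest singular value.

In this paper, we prove the theorem without singular values and without \v{S}id\'ak's inequality. Apart from basic properties of Gaussian vectors, we use only the Laplace transform of a chi-squared variable and the inequalities of Markov and Jensen.

\section{Main Results}

We prove \cite[Theorem 1]{WY} in the following stronger form.

\begin{theorem}\label{t:main}
Let $\A$ be as in \eqref{e:model}, let $\x$ be a fixed $K$-sparse signal satisfying \eqref{e:phi}, and let $\mathbb{S}$ be the event that Algorithm 1 returns $\x$. For every
\[
\epsilon\in\mathcal{I}=\Bigl(0,\ 1-\sqrt{\tfrac Km}-\sqrt{\tfrac{2\phi(K)}{m\pi}}\Bigr],
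\]
with $\eta=1-\sqrt{K/m}-\epsilon$, we have
\begin{equation}\label{e:main}
\PP(\mathbb{S})\ge\Bigl(1-e^{-\epsilon^2m-2\epsilon\sqrt{Km}}\Bigr)
\prod_{k=1}^K\left(1-\frac{e^{-\frac{\eta^2m}{2\phi(k)}}}{\sqrt{\frac{\pi m}{2\phi(k)}}\,\eta}\right)^{n-K}.
\end{equation}
\end{theorem}

The proof is in Sec.~\ref{s:proofs}. We first make some remarks.

The first factor in \eqref{e:main} exceeds $1-e^{-\epsilon^2m/2}$. Replacing it by that quantity and maximizing over $\epsilon\in\mathcal{I}$ gives exactly the bound of \cite{WY}. The difference can be large: for $m=500$, $K=30$ and $\epsilon=0.02$, the factor rises from about $0.095$ to about $0.994$. The bounds for arbitrary sparse signals and for strongly decaying signals \cite[Corollaries 1 and 2]{WY} are particular choices of $\phi$, so they improve in the same way.

The source of the simplification is that $\sigma_{\min}$ controls more than is needed. It bounds $\A$ from below on every vector with the given support, whereas the signal is fixed. While OMP selects correct indices, its residual is one of at most $2^K$ vectors, and the squared norm of each is a multiple of a chi-squared variable. A union bound over these vectors is enough unless $\eta$ is small. Giving each subset $U$ a weight $p^{|U|}$ makes the same computation work for all $\eta$. Likewise, the directions against which an incorrect column is tested are not arbitrary. They have orthogonal increments, so the correlations form a random walk.

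Several parts of the argument come from earlier work. Running OMP on the correct columns alone is the device of \cite{TG}, and the use of \eqref{e:phi} to bound the largest correct correlation is from \cite{WY,WZY}. The random walk was identified in \cite{FR}. Lemma~\ref{l:walk} is a special case of \v{S}id\'ak's inequality, which we prove by Chebyshev's classical argument for monotone functions. Chi-squared bounds for projected residuals, summed over subsets, are standard for exhaustive search decoders \cite{Wain}, and passing to a random subset is a familiar counting technique \cite{CS}. To our knowledge, Lemma~\ref{l:res} and its use in place of the singular value bound are new.

\section{Proofs}\label{s:proofs}

Multiplying $\A$ and $\y$ by $\sqrt m$ changes neither the selections nor the output of OMP. We therefore work with $\G=\sqrt m\,\A$, whose entries are $\mathcal{N}(0,1)$, and write $\y=\G\x$. Fix a set $\Omega\supseteq\supp(\x)$ of exactly $K$ indices. For $T\subseteq\Omega$, let $\rr_T$ be the component of $\y$ orthogonal to the columns of $\G_{\Omega\setminus T}$. This is the residual when the selected set is $\Omega\setminus T$. Projecting out more columns can only shorten it, so
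\begin{equation}\label{e:mono}
\|\rr_U\|_2\le\|\rr_T\|_2\qquad\text{for }U\subseteq T .
\end{equation}

\subsection{Two lemmas}

The first lemma bounds all of these residuals from below at once.

\begin{lemma}\label{l:res}
Let $\sqrt m=a+s$, where $a\ge\sqrt K$ and $s\ge1/\sqrt2$. With probability at least $1-e^{K-a^2}$,
\begin{equation}\label{e:good}
\|\rr_T\|_2\ge s\,\|\x_T\|_2\qquad\text{for all }T\subseteq\Omega .
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be the largest number in $(0,2]$ for which $p:=(s/a)ue^u\le1$. Thus $p=1$ or $u=2$. Put $\lambda=(e^{2u}-1)/2$ and $c=u+pe^{-u}=u(a+s)/a$, so that
\begin{equation}\label{e:par}
um=ca^2+cas,\qquad \frac{\lambda s^2}{p}=as\,\frac{\sinh u}{u}.
\end{equation}
We apply Markov's inequality to
\[
Z=\sum_{U\subseteq\Omega,\ \x_U\ne\0}p^{|U|}e^{-\lambda X_U},\qquad X_U=\frac{\|\rr_U\|_2^2}{\|\x_U\|_2^2}.
\]

\emph{The mean of $Z$.} The vector $\rr_U$ is the projection of $\G_U\x_U\sim\mathcal{N}(\0,\|\x_U\|_2^2\boldsymbol{I})$ onto an independent subspace of dimension $m-K+|U|$. Hence $X_U\sim\chi^2_{m-K+|U|}$. Since $\EE e^{-\lambda\chi^2_d}=(1+2\lambda)^{-d/2}=e^{-ud}$,
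\begin{equation}\label{e:mean}
\EE Z\le e^{-u(m-K)}(1+pe^{-u})^K\le e^{cK-um}.
\end{equation}

\emph{If \eqref{e:good} fails, then $Z$ is large.} Fix $\G$ and $T$ with $\|\rr_T\|_2<s\|\x_T\|_2$. Form a random set $U$ by keeping each element of $T$ independently with probability $p$. The ratio $\xi=\|\x_U\|_2^2/\|\x_T\|_2^2$ lies in $[0,1]$ and has mean $p$. By \eqref{e:mono}, $X_U\le s^2/\xi$ when $\xi>0$. The function $h(v)=ve^{-\lambda s^2/v}$, with $h(0)=0$, is convex on $[0,1]$, because $h''(v)=\lambda^2s^4v^{-3}e^{-\lambda s^2/v}\ge0$. Each set $V$ is drawn with probability at most $p^{|V|}$, so Jensen's inequality gives
\begin{equation}\label{e:large}
Z\ge\EE_U\bigl[\mathbf{1}_{\{\xi>0\}}e^{-\lambda X_U}\bigr]\ge\EE_U\,h(\xi)\ge h(p)=pe^{-\lambda s^2/p}.
\end{equation}

By Markov's inequality and \eqref{e:par}--\eqref{e:large}, the probability that \eqref{e:good} fails is at most
\[
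e^{-c(a^2-K)}\cdot\frac1p\exp\Bigl(-as\Bigl(c-\frac{\sinh u}{u}\Bigr)\Bigr).
\]
It remains to check that
\begin{equation}\label{e:check}
as\Bigl(c-\frac{\sinh u}{u}\Bigr)\ge\ln\frac1p,
\end{equation}
since this also gives $c\ge(\sinh u)/u\ge1$. We use $\sinh2<3.7$.

If $p=1$, then $(\sinh u)/u\le1+u^2/4=u+(1-u/2)^2\le u+e^{-u}=c$. The first inequality holds because $(\sinh u-u)/u^3$ is increasing, by its power series, and is below $1/4$ at $u=2$. The second follows from $0\le1-u/2\le e^{-u/2}$.

If $u=2$, then $c-(\sinh u)/u>0.15>e^{-2}$, while $\ln(1/p)<1/p=a/(2e^2s)\le as\,e^{-2}$ because $s^2\ge1/2$. Thus \eqref{e:check} holds in both cases.
\end{proof}

The second lemma deals with the incorrect columns. Call $f:\mathbb{R}\to[0,1]$ \emph{bell-shaped} if $f(w)$ is a nonincreasing function of $|w|$.

\begin{lemma}\label{l:walk}
Let $W_k=\zeta_1+\dots+\zeta_k$, where the $\zeta_i$ are independent centered Gaussian variables with positive variances. If $f_1,\dots,f_N$ are bell-shaped, then
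\[
\EE\prod_{k=1}^Nf_k(W_k)\ge\prod_{k=1}^N\EE f_k(W_k).
\]
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=1$ being trivial. The function $g(w)=\EE f_N(w+\zeta_N)$ is bell-shaped. Indeed, $f_N$ is an average of indicators of symmetric intervals, and if $\psi$ is the density of $\zeta_N$, the even function $w\mapsto\PP(|w+\zeta_N|<b)$ has derivative $\psi(b+w)-\psi(b-w)\le0$ for $w,b\ge0$.

Write $f=f_{N-1}$ and $W=W_{N-1}$. Integrating out $\zeta_N$ and applying the induction hypothesis to $f_1,\dots,f_{N-2},fg$ gives
\[
\EE\prod_{k=1}^Nf_k(W_k)\ge\EE[f(W)g(W)]\prod_{k=1}^{N-2}\EE f_k(W_k).
\]
If $W'$ is an independent copy of $W$, then $(f(W)-f(W'))(g(W)-g(W'))\ge0$. Taking expectations yields $\EE[f(W)g(W)]\ge\EE f(W)\,\EE g(W)$, and $\EE g(W)=\EE f_N(W_N)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

Fix $\epsilon\in\mathcal{I}$ and set
\[
s=\eta\sqrt m,\qquad a=\sqrt K+\epsilon\sqrt m,\qquad
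\tau_k=\frac{s}{\sqrt{\phi(k)}},\qquad q_k=\sqrt{\frac2\pi}\,\frac{e^{-\tau_k^2/2}}{\tau_k}.
\]
Then $a+s=\sqrt m$, and \eqref{e:main} reads
\begin{equation}\label{e:goal}
\PP(\mathbb{S})\ge(1-e^{K-a^2})\prod_{k=1}^K(1-q_k)^{n-K}.
\end{equation}
The condition $\epsilon\in\mathcal{I}$ gives $K<m$ and $\tau_k\ge\tau_K\ge\sqrt{2/\pi}$, so $0<q_k<1$.

Almost surely, any $K$ columns of $\G$ are linearly independent, and we assume this. OMP then returns $\x$ whenever its final set contains $\supp(\x)$. In particular we may assume $\x\ne\0$. Applying \eqref{e:phi} to a singleton gives $\phi(K)\ge\phi(1)\ge1$, so $s^2\ge2/\pi>1/2$ and Lemma~\ref{l:res} applies. The event \eqref{e:good} depends only on $\G_\Omega$. Condition on a value of $\G_\Omega$ for which it holds.

\emph{The correct columns.} Run OMP with its selections restricted to $\Omega$, until the residual vanishes. Its sets $S_k$ and residuals $\rr^k$ are determined by $\G_\Omega$. Suppose that $|S_k|=k$ and $\rr^k\ne\0$, and put $T=\Omega\setminus S_k$ and $M=\max_{i\in\Omega}|\langle\rr^k,\G_i\rangle|$. Then $\rr^k=\rr_T$, and \eqref{e:phi}, the monotonicity of $\phi$ and \eqref{e:good} give
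\[
\|\rr^k\|_2^2=\langle\rr^k,\y\rangle=\sum_{i\in T}x_i\langle\rr^k,\G_i\rangle
\le M\|\x_T\|_1\le M\sqrt{\phi(K-k)}\,\|\x_T\|_2\le\frac{M\|\rr^k\|_2}{\tau_{K-k}}.
\]
Therefore
\begin{equation}\label{e:true}
\max_{i\in\Omega}|\langle\rr^k,\G_i\rangle|\ge\tau_{K-k}\|\rr^k\|_2>0,
\end{equation}
and the next selected index is new. The run thus ends with $\rr^N=\0$ for some $N\le K$. By linear independence, $S_N\supseteq\supp(\x)$.

\emph{The incorrect columns.} For $j\notin\Omega$, let $E_j$ be the event that
\[
|\langle\rr^k,\G_j\rangle|<\tau_{K-k}\|\rr^k\|_2\qquad\text{for }0\le k<N .
\]
If all the $E_j$ occur, then by \eqref{e:true} and induction on $k$, the unrestricted algorithm makes the same first $N$ selections. Hence $\mathbb{S}$ occurs.

The difference $\rr^k-\rr^{k+1}$ lies in the span of the first $k+1$ selected columns and is orthogonal to the first $k$. It is nonzero, because the $(k+1)$-th column is orthogonal to $\rr^{k+1}$ but not to $\rr^k$. These differences are therefore nonzero and mutually orthogonal. Since $\G_j$ is independent of $\G_\Omega$, the sequence $\langle\rr^{N-1},\G_j\rangle,\dots,\langle\rr^0,\G_j\rangle$ is a random walk of the kind in Lemma~\ref{l:walk}. Each $\langle\rr^k,\G_j\rangle/\|\rr^k\|_2$ is standard normal, and a standard normal variable $\gamma$ satisfies
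\[
\PP(|\gamma|\ge\tau_k)\le\sqrt{\frac2\pi}\int_{\tau_k}^\infty\frac{v}{\tau_k}\,e^{-v^2/2}\,dv=q_k .
\]
Lemma~\ref{l:walk}, applied to indicators of symmetric intervals, now gives
\[
\PP(E_j\mid\G_\Omega)\ge\prod_{k=0}^{N-1}(1-q_{K-k})\ge\prod_{k=1}^K(1-q_k).
\]
Given $\G_\Omega$, the $n-K$ events $E_j$ are independent. Thus $\PP(\mathbb{S}\mid\G_\Omega)\ge\prod_{k=1}^K(1-q_k)^{n-K}$ on the event \eqref{e:good}, which has probability at least $1-e^{K-a^2}$. This proves \eqref{e:goal}. \qed

\medskip
The rule for breaking ties in Algorithm 1 does not affect $\PP(\mathbb{S})$. For a fixed set $S$ with $|S|<K$ and $S\not\supseteq\supp(\x)$, and distinct $i,j\notin S$, the inner product of the corresponding residual with $\G_i\pm\G_j$ is a nonzero rational function of $\G$. So almost surely no tie occurs before the support has been found.

\section{Conclusions}

We gave a self-contained proof of the Wen--Yu bound on the probability of exact recovery with OMP, over its full range of parameters and with a larger first factor. A weighted sum over subsets of the support replaces the smallest singular value estimate, and the orthogonal increments of the residuals reduce the product bound to one dimension.

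\end{document}
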